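\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\calH}{\mathcal H}
\newcommand{\calS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Convergence thresholds for the sliding window\\ semi-conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliding window implementation (SWI) of the semi-conjugate gradient method solves unsymmetric positive definite systems $Ax=b$ with $m+1$ stored directions. Huang, Dai, Orban and Saunders proved that it converges when $\sigma<1$, where $\sigma$ is the norm of the skew-symmetric part of $A^{-1}$ divided by the smallest eigenvalue of its symmetric part. We prove R-linear convergence, in exact arithmetic, when $\sigma<\sigma_m$. The constant $\sigma_m$ is given by an explicit trigonometric equation and satisfies $\sigma_m\ge\sigma_0=\sqrt3$ and $\sigma_m=\frac2\pi\log_2m+O(1)$. Hence SWI converges on every positive definite system once the window exceeds a length that does not depend on the dimension. The theorem allows any initial window of semi-conjugate directions orthogonal to the residual, and in this setting $\sigma_m$ is best possible for every $m$. In the same setting, if the numerical range lies in a sector of fixed half-angle $\varphi<\pi/2$ and the symmetric part of $A^{-1}$ has condition number at most $K$, the shortest window that guarantees convergence has order $K^{\pi/(\pi-2\varphi)}$. For the usual empty initial window we show that SWI can diverge for every $m$ and that $\sqrt3$ is the best constant valid for all $m$. We do not determine the best constant for that start when $m\ge1$ is fixed.
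\end{abstract}

\noindent\textbf{AMS classification.} 15A06, 65F10, 42A05.

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{system}
  Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ has a positive definite symmetric part. We call such a matrix positive definite, whether or not it is symmetric.

For symmetric $A$, the conjugate gradient method \citep{HS} enforces a Galerkin condition on a Krylov subspace with a short recurrence. For unsymmetric $A$, the same condition defines the full orthogonalization method (FOM) \citep{Saad81}, whose storage grows at each step. A common remedy is to keep only the latest few vectors. Truncated recurrences of this kind occur in the generalized conjugate gradient methods of \citet{Axelsson} and \citet{YoungJea}, and in the incomplete orthogonalization method \citep{Saad81}, which was recently revisited in \citep{Bourhis}. Truncated methods that minimize the residual, such as Orthomin, converge for all positive definite matrices \citep{EES}; see \citep{DS,Spillane} for later estimates. Those results rest on the decrease of the residual norm, a property that a Galerkin condition does not provide.

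Semi-conjugate direction methods were developed by \citet{YGPC}, and \citet{DY} gave a limited-memory version. \citet{HDOS} showed that the semi-conjugate gradient method is equivalent to FOM, and analyzed the limited-memory version under the name sliding window implementation (SWI). Their convergence theorem \citep[Theorem~3.1]{HDOS} states that SWI converges, for every window parameter $m\ge0$, if
\begin{equation}\label{old}
  \sigma:=\frac{\rho(\calS_{A^{-1}})}{\lambda_{\min}(\calH_{A^{-1}})}<1,
\end{equation}
where $\calH$ and $\calS$ denote symmetric and skew-symmetric parts. We are not aware of a later improvement. Condition~\eqref{old} does not involve $m$, so it does not tell us whether a longer window enlarges the class of systems that can be solved.

Here we replace~\eqref{old} by a condition that depends on the window. Define
\begin{equation}\label{Delta}
  \Delta_m(\varphi)=2^{m+3}\prod_{j=0}^{\lceil m/2\rceil}\sin^2\frac{\varphi+j\pi}{m+2},
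  \qquad 0\le\varphi\le\frac\pi2 .
\end{equation}
This function increases from $0$ to $4$. Let $\varphi_m$ solve $\Delta_m(\varphi_m)=2$ and put $\sigma_m=\tan\varphi_m$. We prove that SWI converges R-linearly whenever
\begin{equation}\label{new}
  \sigma<\sigma_m,\qquad\text{where}\quad
  \sqrt3=\sigma_0\le\sigma_1\le\cdots,\qquad \sigma_m=\frac2\pi\log_2m+O(1).
\end{equation}
Thus every positive definite system is solved by a window whose length depends on $\sigma$ alone. This does not follow from the theory of FOM, because after the first steps the window need not span a Krylov subspace. Condition~\eqref{new} is a special case of Theorem~\ref{main}, which also takes into account the angle of the numerical range of $A$.

Our theorem holds for every \emph{admissible start}, meaning that the initial window may contain semi-conjugate directions orthogonal to the initial residual. These are the properties that SWI maintains from one step to the next. For admissible starts we show that $\sigma_m$ is the exact threshold for every $m$, and that the constant in the more general condition of Theorem~\ref{main} is within a factor of four of the best possible. The algorithm in \citep{HDOS} uses the \emph{standard start}, an empty window. For that start we show that the threshold lies between $\sigma_m$ and $\cot\frac{\pi}{2m+6}$. These numbers agree for $m=0$, so $\sqrt3$ is the largest constant that can replace $1$ in~\eqref{old}. We leave the gap for $m\ge1$ open.

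The proof in \citep{HDOS} shows that an error norm decreases at each step. We instead combine all orthogonality relations in the window through a polynomial multiplier and sum over the iteration. Multipliers and Parseval's identity are classical in the stability theory of multistep methods \citep{NO}, and exponentially weighted versions are used to obtain rates for optimization algorithms \citep{LRP}. Our multiplier is built from the polar derivative of a polynomial with unimodular zeros. This construction follows \citet{Suffridge} and is related to the maximal range problem of \citet{CR}. Our extremal examples come from interpolatory quadrature on the unit circle, in the spirit of Szeg\H{o} quadrature \citep{JNT}. Everything we need from these techniques is proved below.

Section~\ref{sec:swi} recalls SWI and derives the identities that we use. Section~\ref{sec:conv} constructs the multiplier and proves the convergence theorem. Counter-examples and the optimality of the constants are the subject of Section~\ref{sec:counter}, and Section~\ref{sec:con} lists open questions.

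\subsection*{Notation}
We write $\calH_W=(W+W^T)/2$ and $\calS_W=(W-W^T)/2$, and use $\rho(W)$ for the spectral radius and $\|\cdot\|$ for the 2-norm. Arithmetic is exact. Throughout, $\ell=m+2$ and $B=A^{-1}$, which is also positive definite. Besides $\sigma$ in~\eqref{old}, we use
\[
  \mu=\lambda_{\min}(\calH_B),\qquad
  \kappa=\frac{\lambda_{\max}(\calH_B)}{\mu},\qquad
  \tau=\max_{0\ne v\in\C^n}\frac{|\Im v^*Bv|}{\Re v^*Bv}.
\]
Since $(Aw)^*B(Aw)=\overline{w^*Aw}$, the angle $\arctan\tau$ is the half-angle of the smallest sector about the positive axis that contains the numerical range of $A$. Since $\rho(\calS_B)=\max_{\|v\|=1}|\Im v^*Bv|$,
\begin{equation}\label{compare}
  \tau\le\sigma\le\kappa\tau .
\end{equation}
The solution of~\eqref{system} is $x_\star$. For an iterate $x_k$ with residual $r_k=b-Ax_k$, we measure the error by
\[
  E_k=(x_\star-x_k)^TA(x_\star-x_k)=r_k^TBr_k .
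\]

\section{The sliding window implementation}\label{sec:swi}

Algorithm~\ref{alg} states the method. We call the pair $(x_0,P_0)$ \emph{admissible} if $P_0$ has at most $m+1$ columns, $P_0^TAP_0$ is lower triangular with positive diagonal, and $P_0^Tr_0=0$. The standard start has $x_0=0$ and no columns in $P_0$. It gives $p_0=r_0$ and the iterates of the SWI algorithm in \citep[Section~3]{HDOS}, with the same meaning of $m$.

\begin{algorithm}[ht]
\caption{SWI($m$)}\label{alg}
\begin{algorithmic}[1]
\STATE Given an integer $m\ge0$ and an admissible pair $(x_0,P_0)$, set $r_0=b-Ax_0$ and $k=0$.
\WHILE{$r_k\ne0$}
\STATE Solve $(P_k^TAP_k)\lambda_k=P_k^TAr_k$ and set $p_k=r_k-P_k\lambda_k$.
\STATE Set $\alpha_k=r_k^Tp_k/p_k^TAp_k$, \ $x_{k+1}=x_k+\alpha_kp_k$, \ $r_{k+1}=r_k-\alpha_kAp_k$.
\STATE Let $P_{k+1}$ be the last $m+1$ columns of $[P_k\ \ p_k]$, or all of them if there are fewer.
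\STATE Replace $k$ by $k+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The first lemma is essentially in \citep[Section~3]{HDOS}. We include the short proof so that all admissible starts are covered.

\begin{lem}\label{lem:basic}
If $(x_k,P_k)$ is admissible and $r_k\ne0$, then step $k$ is well defined, $(x_{k+1},P_{k+1})$ is admissible, and
\[
  [P_k\ \ p_k]^Tr_{k+1}=0,\qquad r_k^Tr_{k+1}=0 .
\]
\end{lem}

\begin{proof}
The matrix $P_k^TAP_k$ is nonsingular, and the choice of $\lambda_k$ gives $P_k^TAp_k=0$. From $P_k^Tr_k=0$ we get $r_k^Tp_k=\|r_k\|^2>0$, so $p_k\ne0$ and $p_k^TAp_k>0$. Hence $[P_k\ \ p_k]^TA[P_k\ \ p_k]$ is lower triangular with positive diagonal. Next, $P_k^Tr_{k+1}=P_k^Tr_k-\alpha_kP_k^TAp_k=0$, and $p_k^Tr_{k+1}=0$ by the choice of $\alpha_k$. Finally, $r_k=p_k+P_k\lambda_k$ is orthogonal to $r_{k+1}$.
\end{proof}

We extend the sequences to all $k\in\Z$ by setting $x_k=x_0$ for $k<0$, and $x_k=x_\star$ after termination if termination occurs. The residuals $r_k$ and errors $E_k$ are extended accordingly.

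\begin{lem}\label{lem:id}
For SWI$(m')$ with any $m'\ge m$ and any admissible start,
\begin{align}
  r_k^TBr_{k-j}&=E_k \qquad (k\in\Z,\ 0\le j\le\ell),\label{id1}\\
  r_k^Tr_{k-1}&=0\phantom{E}\qquad (k\ge1).\label{id2}
\end{align}
\end{lem}

\begin{proof}
Identity~\eqref{id1} is trivial if $k\le0$, and both identities are trivial if $r_k=0$. Otherwise, $B(r_{k-j}-r_k)=x_k-x_{k-j}$ is a combination of the $p_i$ with $\max\{0,k-\ell\}\le i\le k-1$. These vectors are columns of $[P_{k-1}\ \ p_{k-1}]$, so Lemma~\ref{lem:basic} gives both identities.
\end{proof}

\section{Convergence analysis of SWI}\label{sec:conv}

The analysis uses nothing about the iteration except~\eqref{id1} and~\eqref{id2}. We first reduce convergence to an inequality on the unit circle, and then construct a polynomial that satisfies it.

\subsection{A multiplier criterion}

\begin{lem}\label{lem:crit}
Let $g$ be a real polynomial of degree at most $\ell$, and let $c\ge0$ and $\varepsilon>0$. Suppose that
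\begin{equation}\label{crit}
  \Re\big(g(u)\,v^*Bv\big)+c\,(\Re u)\,\|v\|^2\ \ge\ \varepsilon\,\Re v^*Bv
  \qquad(|u|=1,\ v\in\C^n).
\end{equation}
If $0<\omega<1$ and $g(\omega)<\varepsilon$, then the sequences in Lemma~\ref{lem:id} satisfy
\[
  \sum_{k=0}^\infty\omega^{-2k}E_k\le\frac{c\,\omega\,\|r_0\|^2}{(\varepsilon-g(\omega))(1-\omega^2)} .
\]
\end{lem}

\begin{proof}
Fix $N\ge0$. Put $y_k=\omega^{-k}r_k$ for $k\le N$ and $y_k=0$ for $k>N$. As $y_k=\omega^{|k|}r_0$ for $k<0$, the series $Y(u)=\sum_ky_ku^k$ converges absolutely on $|u|=1$. For every matrix $W$ and integer $j$,
\[
  \frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii j\theta}\,Y(e^{\ii\theta})^*\,W\,Y(e^{\ii\theta})\,d\theta=\sum_{k\le N}y_k^TWy_{k-j}.
\]
Let $\Sigma=\sum_{k\le N}\omega^{-2k}E_k$, which is finite. For $W=B$ and $0\le j\le\ell$, the right-hand side equals $\omega^j\Sigma$ by~\eqref{id1}. For $W=I$ and $j=1$, only the terms with $k\le0$ survive by~\eqref{id2}, and their sum is $\omega\|r_0\|^2/(1-\omega^2)$. Taking $v=Y(u)$ in~\eqref{crit} and averaging over the circle therefore gives
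\[
  g(\omega)\Sigma+\frac{c\,\omega\|r_0\|^2}{1-\omega^2}\ge\varepsilon\Sigma .
\]
The result follows on letting $N\to\infty$.
\end{proof}

\subsection{Construction of the multiplier}

Fix $\varphi\in(0,\pi/2)$, and let
\[
  \theta_j=\frac{2(\varphi+j\pi)}{\ell}\quad(j\in\Z),\qquad J=\lceil\ell/2\rceil,\qquad d=\ell+1-2J .
\]
Then $\theta_j\in(0,\pi)$ exactly when $0\le j<J$. Also $d=1$ for even $\ell$ and $d=0$ for odd $\ell$. The real polynomial
\begin{equation}\label{Pi}
  \Pi(u)=(1+u)^d\prod_{j=0}^{J-1}(u^2-2u\cos\theta_j+1)
\end{equation}
is monic of degree $\ell+1$, has simple unimodular zeros, and satisfies
\[
  \Pi(0)=1,\qquad \Pi(1)=\Delta_m(\varphi).
\]
In the limit $\varphi=\pi/2$ it becomes $(1+u)(1+u^\ell)$. Every factor in~\eqref{Delta} is increasing, so $\Delta_m$ increases strictly from $\Delta_m(0)=0$ to $\Delta_m(\pi/2)=4$. In particular $\varphi_m$ is well defined. We abbreviate $\Delta=\Delta_m(\varphi)$ and set
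\begin{equation}\label{Qhf}
  Q(u)=\frac{\Pi(u)}{1+u},\qquad h(u)=Q(u)-\frac{uQ'(u)}{\ell},\qquad f(u)=\frac{(1+u)^2}{u}\,h(u).
\end{equation}
For odd $\ell$, the functions $Q$ and $h$ have a pole at $-1$. On the unit circle we work with the real even function
\begin{equation}\label{R}
  R(\theta)=e^{-\ii\ell\theta/2}Q(e^{\ii\theta})
  =\Big(2\cos\frac\theta2\Big)^{d-1}\prod_{j=0}^{J-1}(2\cos\theta-2\cos\theta_j).
\end{equation}
It satisfies $R(0)=\Delta/2$, and in $(0,\pi)$ it changes sign exactly at $\theta_0,\dots,\theta_{J-1}$.

\begin{lem}\label{lem:R}
If $j$ is an integer with $|j|\le\ell/2$, then $(-1)^jR(2j\pi/\ell)\ge\Delta/2$.
\end{lem}

\begin{proof}
We may assume $j\ge0$. Since $\theta_{j-1}<2j\pi/\ell<\theta_j$, the sign of $R(2j\pi/\ell)$ is $(-1)^j$. It remains to show that the modulus increases with $j$.

Let $\delta=\pi/\ell$, $a=\varphi/\ell\in(0,\delta/2)$ and $x=j\delta$, and suppose that $x+\delta\le\pi/2$. We have
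\[
  |2\cos2x-2\cos\theta_i|=4\,|\sin(x+a+i\delta)\sin(x-a-i\delta)|,\qquad 0\le i<J .
\]
The products over $i$ telescope, and so
\[
  \left|\frac{R(2x+2\delta)}{R(2x)}\right|
  =\left|\frac{\sin(x+a+J\delta)}{\sin(x+a)}\cdot\frac{\sin(x+\delta-a)}{\sin(x+\delta-a-J\delta)}\right|
  \cdot\begin{cases}1,&\ell\text{ even},\\ \cos x/\cos(x+\delta),&\ell\text{ odd}.\end{cases}
\]
For even $\ell$ we have $J\delta=\pi/2$, and the ratio is $\tan(x+\delta-a)/\tan(x+a)>1$. For odd $\ell$ we have $J\delta=\pi/2+\delta/2$ and $x+\delta<\pi/2$, and the ratio is
\[
  \frac{\sin(x+\delta-a)}{\sin(x+a)}\cdot\frac{\cos(x+\delta/2+a)}{\cos(x+\delta)}\cdot\frac{\cos x}{\cos(x+\delta/2-a)} .
\]
Each of the three factors exceeds $1$ because $0<a<\delta/2$.
\end{proof}

\begin{lem}\label{lem:f}
The function $f(u)-u^{-1}$ is a real polynomial of degree at most $\ell$, and $f(1)=\Delta$. For $u=e^{\ii\theta}$,
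\begin{equation}\label{fineq}
  \Re f(u)\ge\tan\varphi\,|\Im f(u)|\qquad\text{and}\qquad \Re f(u)\ge\frac\Delta2(1+\cos\theta).
\end{equation}
\end{lem}

\begin{proof}
By~\eqref{Qhf},
\[
  uf(u)=(1+u)\Pi(u)-\frac u\ell\big((1+u)\Pi'(u)-\Pi(u)\big).
\]
This is a real polynomial with constant term $1$ in which the terms of degree $\ell+2$ cancel. That proves the first claim. Differentiating~\eqref{R} gives
\begin{equation}\label{hR}
  h(e^{\ii\theta})=e^{\ii\ell\theta/2}\Big(\frac{R(\theta)}2+\frac{\ii R'(\theta)}{\ell}\Big).
\end{equation}
Since $R'(0)=0$, we obtain $f(1)=4h(1)=2R(0)=\Delta$.

To prove~\eqref{fineq}, we represent $\Re(e^{-\ii\beta}h)$ for $\beta\in\{0,\varphi\}$ by a Fej\'er--Jackson type interpolation formula. Let $S(\theta)=\sin(\ell\theta/2-\beta)$ and $W=R/S$. From~\eqref{hR},
\begin{equation}\label{wronski}
  \Re\big(e^{-\ii\beta}h(e^{\ii\theta})\big)=\frac{RS'-R'S}{\ell}=-\frac{S^2}{\ell}\,W' .
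\end{equation}
In the variable $u=e^{\ii\theta}$ we have $W=2\ii Q(u)/(e^{-\ii\beta}u^\ell-e^{\ii\beta})$, a rational function that is finite at $0$ and at $\infty$. Its poles are at most simple. They lie among the $\ell$ points $t_j=2(\beta+j\pi)/\ell$ in $(-\pi,\pi]$ and, for odd $\ell$, the further point $\theta=\pi$. Hence
\[
  W(\theta)=\text{const}+\frac12\sum_t\operatorname{res}_t(W)\cot\frac{\theta-t}2 ,
\]
where $t$ runs over these points and residues are taken in the variable $\theta$. The residue at $t_j$ is $2(-1)^jR(t_j)/\ell$. For odd $\ell$ the residue at $\pi$ is positive. Indeed, $2\cos(\theta/2)\sim-(\theta-\pi)$ near $\pi$, the product in~\eqref{R} has sign $(-1)^J$ there, and $S(\pi)=(-1)^{J-1}\cos\beta$. Substituting in~\eqref{wronski} and dropping the nonnegative contribution of this extra pole yields
\begin{equation}\label{fejer}
  \Re\big(e^{-\ii\beta}h(e^{\ii\theta})\big)\ge\frac12\sum_{-\pi<t_j\le\pi}(-1)^jR(t_j)\,\Phi(\theta-t_j),
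  \qquad \Phi(x)=\frac{\sin^2(\ell x/2)}{\ell^2\sin^2(x/2)} .
\end{equation}
The Fej\'er kernel $\Phi$ is a nonnegative trigonometric polynomial of degree $\ell-1$ with mean $1/\ell$. Therefore $\sum_j\Phi(\theta-t_j)=1$.

Take $\beta=\varphi$. For $j\ge0$ we have $t_j=\theta_j$ and $R(t_j)=0$. For $j<0$ we have $\theta_{|j|-1}<|t_j|<\theta_{|j|}$, because $0<\varphi<\pi/2$, and so $(-1)^jR(t_j)>0$. Thus $\Re(e^{-\ii\varphi}h)\ge0$ on the circle. Since $h(\bar u)=\overline{h(u)}$, also $\Re(e^{\ii\varphi}h)\ge0$. Together these give $\Re h\ge\tan\varphi\,|\Im h|$.

Now take $\beta=0$. Lemma~\ref{lem:R} and~\eqref{fejer} give $\Re h\ge\Delta/4$.

Both inequalities in~\eqref{fineq} follow from $f=(2+2\cos\theta)h$. At $\theta=\pi$ they follow by continuity.
\end{proof}

The multiplier is
\begin{equation}\label{g}
  g(u)=f(u)-u-u^{-1}+2-\Delta .
\end{equation}
By Lemma~\ref{lem:f}, it is a real polynomial of degree at most $\ell$ with $g(1)=0$. It depends only on $m$ and $\varphi$.

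\subsection{The convergence theorem}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $A\in\R^{n\times n}$ be positive definite and let $m\ge0$. Suppose that some $\varphi\in(0,\pi/2)$ satisfies
\begin{equation}\label{cond}
  \tau\le\tan\varphi\qquad\text{and}\qquad \Delta_m(\varphi)\,(1+\sigma\cot\varphi)<4 .
\end{equation}
Then SWI$(m')$ converges to $x_\star$ for every $m'\ge m$, every $b$ and every admissible start. More precisely, let
\[
  \varepsilon=\frac{4-\Delta_m(\varphi)(1+\sigma\cot\varphi)}{\kappa+1},
\]
and let $g$ be given by~\eqref{g}. Every $\omega<1$ sufficiently close to $1$ satisfies $g(\omega)<\varepsilon$, and for every $\omega\in(0,1)$ with this property,
\begin{equation}\label{rate}
  E_k\le\frac{4\,\omega^{2k}}{(\varepsilon-g(\omega))(1-\omega^2)}\,E_0\qquad(k\ge0).
\end{equation}
\end{theorem}

\begin{proof}
Put $t=\sigma\cot\varphi$ and
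\[
  c=\mu(4-\Delta-\varepsilon)=\mu(\Delta t+\kappa\varepsilon),
\]
so that $0<c\le4\mu$. We verify~\eqref{crit}.

Let $\|v\|=1$, write $v^*Bv=\xi+\ii\eta$, and put $y=|\eta|\cot\varphi$. The definitions of $\mu$, $\kappa$, $\sigma$ and $\tau$ give
\[
  \mu\le\xi\le\kappa\mu,\qquad y\le t\mu,\qquad y\le\xi .
\]
Let $|u|=1$ and $x=\Re u$. By~\eqref{g}, $\Re g=\Re f+2-2x-\Delta$ and $\Im g=\Im f$. Applying the two inequalities in~\eqref{fineq} in turn, we obtain
\begin{align*}
  \Re\big(g(u)(\xi+\ii\eta)\big)+cx
  &\ge(\xi-y)\Re f(u)+\xi(2-2x-\Delta)+cx\\
  &\ge\tfrac12(\xi-y)\Delta(1+x)+\xi(2-2x-\Delta)+cx .
\end{align*}
The last expression is affine in $x\in[-1,1]$. At $x=1$ it equals
\[
  c-y\Delta\ge c-t\mu\Delta=\kappa\mu\varepsilon\ge\varepsilon\xi .
\]
At $x=-1$ it equals
\[
  \xi(4-\Delta)-c=\varepsilon\xi+(\xi-\mu)(4-\Delta-\varepsilon)\ge\varepsilon\xi .
\]
Hence~\eqref{crit} holds. Since $g(1)=0$, we have $g(\omega)<\varepsilon$ for $\omega$ near $1$. Lemma~\ref{lem:crit} and the bound $c\|r_0\|^2\le4\mu\|r_0\|^2\le4E_0$ give~\eqref{rate}. Finally, $E_k\to0$ implies $x_k\to x_\star$ because $A$ is positive definite.
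\end{proof}

Unlike the estimate in \citep{HDOS}, the bound~\eqref{rate} does not assert that $E_k$ decreases at each step. Two choices of $\varphi$ deserve mention.

\begin{cor}\label{cor:two}
The conclusions of Theorem~\ref{main} hold in each of the following cases:
\begin{itemize}
\item[\rm(i)] $\sigma<\sigma_m$, with $\varphi=\varphi_m$;
\item[\rm(ii)] $\tau\le\tan\varphi$ and $(\kappa+1)\Delta_m(\varphi)<4$ for some $\varphi\in(0,\pi/2)$.
\end{itemize}
\end{cor}

\begin{proof}
We use~\eqref{compare}. In case (i), $\tau\le\sigma<\tan\varphi_m$ and $\Delta_m(\varphi_m)(1+\sigma\cot\varphi_m)=2(1+\sigma/\sigma_m)<4$. In case (ii), $\sigma\cot\varphi\le\kappa$.
\end{proof}

\begin{rem}\label{rem:zero}
For $m=0$ we have $\Delta_0(\varphi)=4(1-\cos\varphi)$, so $\varphi_0=\pi/3$ and $\sigma_0=\sqrt3$. The multiplier for $\varphi=\pi/3$ is $g(u)=(1-u)(3+u)/2$, which is less than $2(1-u)$ on $(0,1)$. Thus, for every window and every $\sigma<\sqrt3$, the bound~\eqref{rate} holds with
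\[
  \omega=\frac{\kappa+\sigma/\sqrt3}{\kappa+1}.
\]
Case (ii) with $m=0$ shows that every window also converges when $\tau<\sqrt{2\kappa+1}/\kappa$. In terms of $\tau$ and $\kappa$ alone, \eqref{old} and~\eqref{compare} give convergence for $\tau<1/\kappa$.
\end{rem}

We next determine how the conditions depend on $m$. Table~\ref{tab} lists some values of $\sigma_m$.

\begin{table}[ht]
\centering
\caption{Approximate values of $\sigma_m$. The constant in~\eqref{old} is $1$ for all $m$.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m$ & 0 & 1 & 2 & 5 & 10 & 100\\ \hline
$\sigma_m$ & 1.73 & 1.96 & 2.26 & 2.70 & 3.18 & 5.09\\ \hline
\end{tabular}
\end{table}

\begin{lem}\label{lem:asym}
Let $\gamma=1-2\varphi/\pi$. Uniformly in $\varphi\in(0,\pi/2)$ and $m\ge0$,
\begin{equation}\label{asym}
  \log\frac4{\Delta_m(\varphi)}=\gamma\log\frac\ell\pi+\log\frac{\Gamma(\varphi/\pi)^2}{\pi}+O\Big(\frac\gamma\ell\Big).
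\end{equation}
Moreover, if $C_E$ is Euler's constant, then as $m\to\infty$,
\begin{equation}\label{asymsigma}
  \sigma_m=\frac2\pi\log_2\frac{4e^{C_E}(m+2)}{\pi}+O\Big(\frac1{\log m}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $\psi=\Gamma'/\Gamma$. The function $\cot x-1/x$ is smooth on $[0,2\pi/3]$, and its integral over $[0,\pi/2]$ is $\log(2/\pi)$. Treating its contribution as a Riemann sum, we find from~\eqref{Delta} that
\begin{align*}
  \frac{d}{d\varphi}\log\Delta_m(\varphi)
  &=\frac2\ell\sum_{j=0}^{J-1}\cot\frac{\varphi+j\pi}\ell
   =\frac2\pi\Big(\psi\Big(J+\frac\varphi\pi\Big)-\psi\Big(\frac\varphi\pi\Big)+\log\frac2\pi\Big)+O\Big(\frac1\ell\Big)\\
  &=\frac2\pi\Big(\log\frac\ell\pi-\psi\Big(\frac\varphi\pi\Big)\Big)+O\Big(\frac1\ell\Big),
\end{align*}
uniformly in $\varphi$. Integration from $\varphi$ to $\pi/2$ gives~\eqref{asym}.

At $\varphi=\varphi_m$ the left-hand side of~\eqref{asym} is $\log2$. The second term on the right is nonnegative, so $\gamma=O(1/\log m)$. Because $\psi(1/2)=-C_E-\log4$, that term equals $\gamma(C_E+\log4)+O(\gamma^2)$. Hence
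\[
  \frac1\gamma=\log_2\frac{4e^{C_E}\ell}\pi+O\Big(\frac1{\log m}\Big).
\]
Now~\eqref{asymsigma} follows from $\sigma_m=\cot(\pi\gamma/2)=2/(\pi\gamma)+O(\gamma)$.
\end{proof}

Corollary~\ref{cor:two}(i) and~\eqref{asymsigma} remove all restrictions on the matrix, at the price of a longer window.

\begin{cor}\label{cor:all}
There is an absolute constant $C$ such that, for every positive definite $A$ of any order and every $m\ge C\,2^{\pi\sigma/2}$, SWI$(m)$ converges R-linearly from every admissible start.
\end{cor}

\section{SWI is not always convergent}\label{sec:counter}

All matrices in this section have order $m+3$ and are normal. If $B$ is normal with eigenvalues $\zeta$, then
\begin{equation}\label{normal}
  \kappa=\frac{\max\Re\zeta}{\min\Re\zeta},\qquad
  \sigma=\frac{\max|\Im\zeta|}{\min\Re\zeta},\qquad
  \tau=\max\frac{|\Im\zeta|}{\Re\zeta}.
\end{equation}

\subsection{A counter-example for the standard start}

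\begin{ex}\label{ex:cyc}
Let $n=m+3$, and define the orthogonal matrix $U$ on the coordinate vectors by $Ue_i=e_{i+1}$ for $i<n$ and $Ue_n=-e_1$. Take
\[
  A=I-\omega U,\qquad b=e_1,\qquad 1\le\omega<\frac1{\cos(\pi/n)} .
\]
The eigenvalues of $U$ are $e^{\ii(2j+1)\pi/n}$, so $A$ is positive definite.

We claim that the standard start gives $p_k=r_k=\omega^kU^ke_1$ for all $k$. Any $m+3$ consecutive vectors $U^je_1$ are orthonormal. If the claim holds before step $k$ and $r_k=\omega^kU^ke_1$, then $Ar_k=r_k-\omega Ur_k$ is orthogonal to the columns of $P_k$. Hence $\lambda_k=0$, $p_k=r_k$, $\alpha_k=1$ and $r_{k+1}=\omega Ur_k$, as claimed.

Thus $\|r_k\|=\omega^k$, and SWI$(m)$ diverges exponentially if $\omega>1$. If $\omega=1$, it does not converge, and the identity $(1-e^{\ii t})^{-1}=\frac12+\frac\ii2\cot\frac t2$ gives $\sigma=\cot\frac{\pi}{2m+6}$.
\end{ex}

Since $\cot(\pi/6)=\sqrt3$, this example and Remark~\ref{rem:zero} give the following.

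\begin{cor}\label{cor:std}
For the standard start, the largest constant $s$ such that $\sigma<s$ guarantees convergence of SWI$(m)$ satisfies $\sigma_m\le s\le\cot\frac\pi{2m+6}$. The largest constant that works for all $m\ge0$ is $\sqrt3$.
\end{cor}

\subsection{Optimality for admissible starts}

Let $Z$ be the set of the $\ell+1$ zeros of the polynomial $\Pi$ in~\eqref{Pi}. For $\omega>0$ and $z\in Z$, put
\[
  F(z)=\frac{\Pi(\omega)}{(\omega-z)\Pi'(z)},\qquad \nu(z)=\Re F(z).
\]
Then $F(\bar z)=\overline{F(z)}$, and Lagrange interpolation gives
\begin{equation}\label{quad}
  \sum_{z\in Z}F(z)\,q(z)=q(\omega)\qquad\text{for all polynomials $q$ of degree at most $\ell$}.
\end{equation}
In particular $\sum\nu=1$. The polynomial $(1-\Pi(u))/u$ has degree $\ell$ and equals $1/z$ on $Z$. Applying~\eqref{quad} to it and to $q(u)=u$, and taking real parts, we get
\begin{equation}\label{moment}
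  \sum_{z\in Z}\nu(z)\Re z=\frac{1+\omega^2-\Pi(\omega)}{2\omega}.
\end{equation}

\begin{lem}\label{lem:phase}
Let $\omega=1$. Then $F(e^{\pm\ii\theta_j})$ is a positive multiple of $e^{\mp\ii\varphi}$ for $0\le j<J$, and $F(-1)>0$ if $\ell$ is even. In particular $\nu>0$ on $Z$.
\end{lem}

\begin{proof}
Write $\Pi(e^{\ii\theta})=e^{\ii(\ell+1)\theta/2}T(\theta)$, where $T(\theta)=2\cos(\theta/2)R(\theta)$ is real and $T(0)>0$. At a zero $z=e^{\ii\theta}$ with $0<\theta\le\pi$,
\[
  (1-z)\Pi'(z)=-2\sin(\theta/2)\,T'(\theta)\,e^{\ii\ell\theta/2}.
\]
The zeros are simple, so $T'(\theta_j)$ has sign $(-1)^{j+1}$, while $e^{\ii\ell\theta_j/2}=(-1)^je^{\ii\varphi}$. For even $\ell$, $T'(\pi)$ has sign $(-1)^{J+1}$ and $e^{\ii\ell\pi/2}=(-1)^J$. The claims follow because $\Pi(1)>0$.
\end{proof}

The next lemma turns the quadrature rule~\eqref{quad} into a run of SWI.

\begin{lem}\label{lem:orbit}
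Suppose that $\nu>0$ on $Z$, and let $w:Z\to(0,\infty)$ satisfy $w(\bar z)=w(z)$ and $\sum w(z)\Re z=0$. Then there is a real, normal, positive definite matrix $A$ of order $m+3$ whose inverse has the eigenvalues $F(z)/w(z)$, $z\in Z$, together with a right-hand side and an admissible start for which SWI$(m)$ gives $\|r_k\|=\omega^k\|r_0\|>0$ for all $k\ge0$.
\end{lem}

\begin{proof}
The functions $v:Z\to\C$ with $v(\bar z)=\overline{v(z)}$ form a real vector space of dimension $\ell+1$. Give it the inner product $\langle v,v'\rangle=\sum w\,\bar v\,v'$, and identify it with $\R^{m+3}$ through an orthonormal basis. Let $B$ be multiplication by $F/w$. This operator is normal and positive definite, with the stated eigenvalues. Let $A=B^{-1}$.

For $k\in\Z$ define $\hat r_k(z)=(\omega\bar z)^k$ and $s_k=B(\hat r_k-\hat r_{k+1})$. Then $\|\hat r_k\|=\omega^k\|\hat r_0\|>0$. By~\eqref{quad} and the assumption on $w$,
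\[
  \langle\hat r_k,B\hat r_{k-j}\rangle=\omega^{2k-j}\sum F(z)z^j=\omega^{2k}\quad(0\le j\le\ell),\qquad
  \langle\hat r_k,\hat r_{k-1}\rangle=\omega^{2k-1}\sum w(z)z=0 .
\]
Hence $s_k\ne0$, and $\langle s_i,\hat r_k\rangle=0$ for $k-\ell\le i\le k-1$. Since $As_k=\hat r_k-\hat r_{k+1}$, it follows that $\langle s_i,As_k\rangle=0$ for $k-m-1\le i\le k-1$. So any $\ell$ consecutive vectors $s_i$ are semi-conjugate, and therefore linearly independent. Consequently $b=\hat r_0$, $x_0=0$ and $P_0=[s_{-m-1}\ \cdots\ s_{-1}]$ define an admissible start.

We show by induction that $r_k=\hat r_k$ and that the columns of $P_k$ are nonzero multiples of $s_{k-m-1},\dots,s_{k-1}$. Assume this for some $k\ge0$. The $\ell$ vectors $s_{k-m-1},\dots,s_k$ form a basis of the hyperplane orthogonal to $\hat r_{k+1}$, and this hyperplane contains $r_k$. Thus $r_k=a s_k+P_k\lambda$ for some scalar $a$ and vector $\lambda$. We have $a\ne0$, because $r_k$ is nonzero and orthogonal to the columns of $P_k$. From $P_k^TAs_k=0$ we get $\lambda=\lambda_k$ and $p_k=as_k$. Finally $\langle s_k,r_k\rangle=\langle s_k,As_k\rangle$, so $\alpha_kp_k=s_k$ and $r_{k+1}=r_k-As_k=\hat r_{k+1}$.
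\end{proof}

With these lemmas we can show that the constants in Theorem~\ref{main} leave little or no room.

\begin{theorem}\label{sharp}
Let $m\ge0$. In each case below there are a normal positive definite matrix of order $m+3$, a right-hand side and an admissible start for SWI$(m)$ with $r_0\neq0$ and the stated properties.
\begin{itemize}
\item[\rm(i)] $\kappa=1$, $\sigma=\tau=\sigma_m$, and $\|r_k\|$ is constant.
\item[\rm(ii)] Given any $s>\sigma_m$: \ $\kappa=1$, $\sigma<s$, and $\|r_k\|$ grows exponentially.
\item[\rm(iii)] Given any $\varphi\in(0,\pi/2)$ and $K\ge1$ with $(K+1)\Delta_m(\varphi)\ge16$: \ $\tau\le\tan\varphi$, $\kappa\le K$, and $\|r_k\|$ is constant.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\varphi=\varphi_m$ and $\omega=1$. Then $\Pi(1)=2$, so~\eqref{moment} allows $w=\nu$ in Lemma~\ref{lem:orbit}. By Lemma~\ref{lem:phase}, the eigenvalues of $B$ are $1\pm\ii\sigma_m$ and, for even $\ell$, also $1$. The claim follows from~\eqref{normal}.

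(ii) The function $\Pi(\omega)-1-\omega^2$ is continuous in $(\varphi,\omega)$. For $\omega=1$ it equals $\Delta_m(\varphi)-2$, which changes sign at $\varphi_m$. It therefore has zeros $(\varphi,\omega)$ with $\omega>1$ arbitrarily close to $(\varphi_m,1)$. The weights $F$ depend continuously on $(\varphi,\omega)$. At such a zero we thus have $\nu>0$ and $\max|\Im F|/\nu<s$, and~\eqref{moment} again allows $w=\nu$.

(iii) If $\varphi\ge\varphi_m$, the matrix in (i) serves. Let $\varphi<\varphi_m$, so that $\Delta<2$, and take $\omega=1$. For $z=e^{\ii\theta}\in Z$ with $-\pi<\theta\le\pi$, write $x=\cos\theta$, and put
\[
  c_+=\sum\nu\max\{x,0\},\qquad c_-=\sum\nu\max\{-x,0\}.
\]
Then $c_++c_-\le1$, and $c_+-c_-=1-\Delta/2>0$ by~\eqref{moment}. We claim that
\begin{equation}\label{cminus}
  c_-\ge\Delta/16 .
\end{equation}
If $\ell=2$, then $c_-=F(-1)=\Delta/(4+4\cos\varphi)$, and~\eqref{cminus} holds.

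Let $\ell\ge3$. By Lemma~\ref{lem:phase}, $F=\nu(1-\ii t)$ with $t=t(z)$ real and $t\sin\theta\ge0$. Set $\chi=2(1-x)\nu\ge0$, so that $\sum\chi=\Delta$ by~\eqref{moment}. On the circle, $2(1-x)z^j=-z^{j-1}(1-z)^2$. For $j=1,2$ this is a polynomial of degree at most $\ell$ that vanishes at $1$. The real part of~\eqref{quad} then gives
\[
  \sum\chi\,(\cos j\theta+t\sin j\theta)=0,\qquad j=1,2 .
\]
As $x^2-x=\frac12+\frac12\cos2\theta-\cos\theta$, we conclude that
\[
  \sum\chi\,(x^2-x)=\frac\Delta2+\sum\chi\,t\sin\theta\,(1-\cos\theta)\ge\frac\Delta2 .
\]
On $[-1,1]$ we have $\max\{-x,0\}\ge(1-x)(x^2-x)/4$. Hence $c_-\ge\frac18\sum\chi\,(x^2-x)$, which proves~\eqref{cminus}.

Now choose $w=\nu c_-/c_+$ where $x>0$, and $w=\nu$ elsewhere. Then $\sum wx=0$, and Lemma~\ref{lem:orbit} applies. The eigenvalues of $B$ have arguments $\pm\varphi$ or $0$, and real parts $1$ or $c_+/c_-$. By~\eqref{normal}, $\tau=\tan\varphi$ and
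\[
  \kappa+1=\frac{c_++c_-}{c_-}\le\frac{16}{\Delta}\le K+1 .\qedhere
\]
\end{proof}

By (i), the constant $\sigma_m$ in Corollary~\ref{cor:two}(i) cannot be increased, nor can the inequality be made non-strict. The exponential dependence on $\sigma$ in Corollary~\ref{cor:all} is then also necessary, by~\eqref{asymsigma}. By (iii) and~\eqref{compare}, the constant $4$ in~\eqref{cond} and in Corollary~\ref{cor:two}(ii) cannot be replaced by a number greater than $16$. These statements refer to admissible starts.

\begin{rem}
The sequence $\sigma_m$ is nondecreasing. If $\sigma_{m'}<\sigma_m$ for some $m'>m$, then Corollary~\ref{cor:two}(i) would give convergence of SWI$(m')$ on the example of Theorem~\ref{sharp}(i) for $m'$.
\end{rem}

For a fixed sector, a window of polynomial length in the condition number is both necessary and sufficient.

\begin{cor}\label{cor:window}
Fix $\varphi\in(0,\pi/2)$. For $K\ge1$, let $m_\star(K)$ be the least $m$ such that SWI$(m)$ converges from every admissible start on every positive definite system, of any order, with $\tau\le\tan\varphi$ and $\kappa\le K$. There are constants $c_1,c_2>0$, depending only on $\varphi$, such that
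\[
  c_1K^{\pi/(\pi-2\varphi)}\le m_\star(K)+2\le c_2K^{\pi/(\pi-2\varphi)} .
\]
\end{cor}

\begin{proof}
By~\eqref{asym}, $\Delta_m(\varphi)(m+2)^\gamma$ lies between two positive constants that depend only on $\varphi$, where $1/\gamma=\pi/(\pi-2\varphi)$. Any $m$ with $(K+1)\Delta_m(\varphi)<4$ suffices, by Corollary~\ref{cor:two}(ii). On the other hand, $m=m_\star(K)$ must satisfy $(K+1)\Delta_m(\varphi)<16$, by Theorem~\ref{sharp}(iii).
\end{proof}

\section{Conclusions and future work}\label{sec:con}

We have replaced the condition $\sigma<1$ for the convergence of SWI by $\sigma<\sigma_m$, where $\sigma_m\ge\sqrt3$ grows like $\frac2\pi\log_2m$. A sufficiently long window therefore gives linear convergence for every positive definite matrix, with a length and a rate that do not depend on the dimension. Over all admissible starts, $\sigma_m$ is exact, and the window length required for a fixed sector is known up to a constant factor.

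The main open question concerns the standard start with $m\ge1$. The examples of Theorem~\ref{sharp} begin with a full window, and we have not shown that similar runs can be reached from an empty one. For that start we know only the bounds of Corollary~\ref{cor:std}. It would also be of interest to find the exact boundary of convergence when $\tau<\sigma$, and the exact worst-case rate, since we make no claim that the rate in~\eqref{rate} is optimal.

\end{document}
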